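# An Elementary Proof of the Mean Value Theorem for Tangentially Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**
Martínez-Legaz proved a mean value equality, in terms of tangential subdifferentials, for functions on $\mathbb{R}^n$ that are continuous on a convex set and tangentially convex at its nonextreme points. This note gives a short proof of that theorem, with unchanged hypotheses and conclusion, which quotes only the Weierstrass extreme value theorem. One extremum gives the intermediate point and a second one gives the subgradient, so no extension or separation theorem is invoked. The same argument yields a Cauchy type theorem for any two functions satisfying those hypotheses on the same set.

**Keywords** Mean value theorem · Tangential convexity · Tangential subdifferential · Sublinear function · Proximal point

**Mathematics Subject Classification (2010)** 26B25 · 49J52 · 26A24

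## 1 Introduction

A function is tangentially convex at a point when its directional derivative there is finite and convex in the direction. The notion goes back to Pshenichnyi [10] and its name to Lemaréchal [7]. J. E. Martínez-Legaz [8, Theorem 6] established a mean value equality for functions that are continuous on a convex subset of $\mathbb{R}^n$ and tangentially convex at its nonextreme points. His result contains both the classical theorem and that of L. L. Wegge [14] for convex functions. Related theorems are due to G. Lebourg [6] for locally Lipschitz functions, to M. Studniarski [12] for functions with first order convex approximations, and to R. Baier, E. Farkhi and V. Roshchina [1] for Lipschitz directed subdifferentiable functions.

The proof in [8] starts with a Rolle lemma for one dimensional tangential subdifferentials, proved in three cases. It deduces a mean value theorem in one variable, transfers it to a segment, and extends the resulting linear form from a line to $\mathbb{R}^n$ by the Hahn-Banach theorem. As is observed in [8], the one variable results can instead be taken from J.-B. Hiriart-Urruty [4], but the extension theorem is still needed. These are the two published proofs of this statement that I know of.

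The purpose of this note is to give a single direct argument, with no auxiliary one variable theorems and no appeal to the Hahn-Banach theorem, to separation, or even to the nonemptiness of the subdifferential. The subgradient is obtained at once, as the minimizer of an explicit function, instead of being built one dimension at a time.

The ingredients are classical. The intermediate point is chosen by Rolle's argument, as in [8]. Producing a subgradient by adding half the squared norm and minimizing is the proximal construction of J.-J. Moreau [9], and auxiliary functions defined as infima of a sublinear function are a standard device in Hahn-Banach theory; see S. Simons [11]. Closest in spirit are the direct construction of subgradients in finite dimensions by J. M. Borwein [2] and the variational treatment of convex analysis by J. M. Borwein and Q. J. Zhu [3]. The contribution here is the combination of these ideas into a short and complete proof.

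Section 2 fixes the terminology. Section 3 contains the proof and compares it with the original one. Section 4, which is not needed for the proof, applies the argument to remove the side conditions from the Cauchy type theorem of [8].

## 2 Preliminaries

The terminology is that of [8]. The Euclidean inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $ext\ C$ stands for the set of extreme points of a convex set $C$. A point $x$ belongs to $core(X)$ if, for each $d\in\mathbb{R}^n$, one has $x+td\in X$ for all sufficiently small $t\ge 0$.

**Definition 1** Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ and $x\in core(f^{-1}(\mathbb{R}))$. One calls $f$ tangentially convex at $x$ when the formula

$$f'(x,d):=\lim_{t\to0^+}\frac{f(x+td)-f(x)}{t}$$

defines a real valued convex function of $d\in\mathbb{R}^n$.

**Definition 2** In that case, the tangential subdifferential of $f$ at $x$ is

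$$\partial_Tf(x):=\{x^*\in\mathbb{R}^n:\langle x^*,d\rangle\le f'(x,d)\ \ \forall d\in\mathbb{R}^n\}.$$

Being convex and positively homogeneous, $p:=f'(x,\cdot)$ is sublinear: $p(td)=tp(d)$ for $t\ge0$, and $p(d+d')\le p(d)+p(d')$. For any sublinear $p:\mathbb{R}^n\to\mathbb{R}$, expanding $d$ in the canonical basis $e_1,\dots,e_n$ gives

$$p(d)\le L\|d\|,\qquad\text{where } L:=\sum_{i=1}^n\big(|p(e_i)|+|p(-e_i)|\big). \tag{1}$$

## 3 The Mean Value Theorem

The following statement is [8, Theorem 6].

**Theorem 3** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be continuous on a convex set $C\subseteq f^{-1}(\mathbb{R})$ and tangentially convex at each point of $C\setminus ext\ C$. For any distinct $a,b\in C$, there is $t_0\in\,]0,1[$ with*

$$f(b)-f(a)\in\langle\partial_Tf(a+t_0(b-a)),\,b-a\rangle .$$

*Proof* Put $v:=b-a$ and $V:=\mathbb{R}v$. Subtracting a linear function $\langle z,\cdot\rangle$ from $f$ preserves the hypotheses and subtracts $\langle z,v\rangle$ from both sides of the conclusion. We may therefore assume that $f(a)=f(b)$, and look for a tangential subgradient orthogonal to $v$.

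*Step 1: the point.* By the Weierstrass theorem, $f$ has a maximum and a minimum on the segment $[a,b]$. As $f(a)=f(b)$, one of them is attained at some $c=a+t_0v$ with $t_0\in\,]0,1[$. Then $c\in C\setminus ext\ C$, so $p:=f'(c,\cdot)$ is sublinear. By the choice of $c$, the numbers $p(v)$ and $p(-v)$ are both $\ge0$ or both $\le0$. Their sum is at least $p(0)=0$, so both are $\ge 0$. Thus $p\ge0$ on $V$.

*Step 2: the subgradient.* For $x\in\mathbb{R}^n$, set

$$q(x):=\inf_{w\in V}p(w-x),\qquad \Phi(x):=q(x)+\tfrac12\|x\|^2 .$$

The infimum is finite, because $p(w-x)\ge p(w)-p(x)\ge-p(x)$ for $w\in V$. Taking infima in $p(w-x+d)\le p(w-x)+p(d)$ gives

$$q(x-d)\le q(x)+p(d)\qquad\forall x,d\in\mathbb{R}^n. \tag{2}$$

By (1) and (2), $q$ is $L$-Lipschitz. Hence $\Phi$ is continuous and tends to $+\infty$ as $\|x\|\to\infty$, so the Weierstrass theorem gives a global minimizer $x^*$ of $\Phi$. For $d\in\mathbb{R}^n$ and $t>0$, inequality (2) yields

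$$0\le\frac{\Phi(x^*-td)-\Phi(x^*)}{t}\le p(d)-\langle x^*,d\rangle+\frac t2\|d\|^2 .$$

Letting $t\to0^+$, we get $\langle x^*,d\rangle\le p(d)$, that is, $x^*\in\partial_Tf(c)$. Finally, $q$ is constant on the line $x^*+V$, so $x^*$ is the point of that line nearest to the origin. Therefore $\langle x^*,v\rangle=0$. □

Step 1 does the work of Lemma 4, Corollary 5 and the first half of the proof of Theorem 6 in [8]. Step 2 uses nothing about $p$ except that it is sublinear and nonnegative on $V$. It thus proves the instance of the Hahn-Banach theorem that [8] quotes, and it does so without the one step extension lemma and without induction on the dimension. It does not even require checking that $q$ is convex.

**Remark 4** One could replace Step 2 by a citation of the max formula, which says that a sublinear function $p:\mathbb{R}^n\to\mathbb{R}$ has, for each $v\ne0$, a linear minorant agreeing with it at $v$. This would only move the work elsewhere, since the max formula is contained in Theorem 3. Indeed, taking $f=p$, $C=\mathbb{R}^n$, $a=0$ and $b=v$, one obtains $x^*$ with $\langle x^*,v\rangle=p(v)$ and $\langle x^*,d\rangle\le p'(t_0v,d)\le p(d)$ for all $d$. Every self-contained proof of the theorem must therefore produce such minorants.

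## 4 Some Applications

This section uses the two steps separately. Step 2 alone gives a well known description of the projections of the tangential subdifferential.

**Proposition 5** *If $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is tangentially convex at $c$ and $v\neq0$, then $\langle\partial_Tf(c),v\rangle$ is the nonempty interval $[-f'(c,-v),\,f'(c,v)]$.*

*Proof* The interval is nonempty by sublinearity, and it contains $\langle\partial_Tf(c),v\rangle$ by Definition 2. Conversely, let $m$ belong to the interval and put $z:=mv/\|v\|^2$. The sublinear function $p:=f'(c,\cdot)-\langle z,\cdot\rangle$ is nonnegative at $v$ and $-v$, hence on $\mathbb{R}v$. Step 2 gives $x^*$ with $\langle x^*,\cdot\rangle\le p$ and $\langle x^*,v\rangle=0$. Then $x^*+z\in\partial_Tf(c)$ and $\langle x^*+z,v\rangle=m$. □

The next result appears in [8, Corollary 8] under the additional assumption that either $(f(b)-f(a))(g(b)-g(a))\le0$ or $f$ is differentiable. That assumption serves to make an auxiliary combination of $f$ and $g$ tangentially convex, which the argument below does not require. The use of a convex combination of one-sided derivatives goes back, in one variable, to J. Karamata [5] and V. Vučković [13] (I cite these two papers from memory).

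**Proposition 6** *Let $f$ and $g$ both satisfy the hypotheses of Theorem 3 on the same convex set $C$, and let $a,b\in C$ be distinct. Then there are $c\in\,]a,b[$, $x^*\in\partial_Tf(c)$ and $y^*\in\partial_Tg(c)$ such that*

$$(f(b)-f(a))\,\langle y^*,b-a\rangle=(g(b)-g(a))\,\langle x^*,b-a\rangle .$$

*Proof* Put $v:=b-a$, $A:=f(b)-f(a)$ and $B:=g(b)-g(a)$. The function $h:=Ag-Bf$, defined on $[a,b]$, is continuous and satisfies $h(a)=h(b)$, so it attains an extremum at some $c\in\,]a,b[$. The two numbers

$$h'(c,\pm v)=Ag'(c,\pm v)-Bf'(c,\pm v)$$

are both $\ge0$ or both $\le0$. Hence $\lambda h'(c,v)-(1-\lambda)h'(c,-v)=0$ for some $\lambda\in[0,1]$. This equality reads $Am_g=Bm_f$, where

$$m_f:=\lambda f'(c,v)-(1-\lambda)f'(c,-v),\qquad m_g:=\lambda g'(c,v)-(1-\lambda)g'(c,-v).$$

By Proposition 5, $m_f=\langle x^*,v\rangle$ and $m_g=\langle y^*,v\rangle$ for some $x^*\in\partial_Tf(c)$ and $y^*\in\partial_Tg(c)$. □
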